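# A short convergence proof for the augmented Lagrangian method with full Jacobian decomposition and logarithmic-quadratic proximal regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the parallel augmented Lagrangian method with logarithmic-quadratic proximal (LQP) regularization that Li and Yuan proposed for separable convex programs with linear equations and nonnegative variables. Under their parameter conditions, we show that one iteration is an averaged nonexpansive map in a fixed Euclidean norm. The map is defined up to the boundary of the orthant, and its fixed points are the saddle points of the Lagrangian. The logarithmic terms are handled by one application of the arithmetic-geometric mean inequality. Global convergence for solvable problems then follows in a few lines. We also recover the ergodic rate, the results for the inexact version with summable errors, and, under Li and Yuan's additional assumptions, the linear rates. Their non-ergodic $O(1/t)$ and $o(1/t)$ rates for the squared step length are obtained without their full column rank assumption and without their extra restriction on the LQP parameter. For the inexact version, these two rates require, as in their work, that the errors $\nu_k$ satisfy $\sum_k k\nu_k<\infty$.

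**Mathematics Subject Classification.** 90C25, 65K05, 47H09.

**Keywords.** convex programming, augmented Lagrangian method, logarithmic-quadratic proximal, nonexpansive map, convergence rate.

## 1. Introduction

We consider the model

$$\min\Big\{\theta(x):=\sum_{i=1}^m\theta_i(x_i)\ \Big|\ Ax:=\sum_{i=1}^mA_ix_i=b,\ \ x=(x_1,\dots,x_m)\in\Re^n_+\Big\},\tag{1.1}$$

with convex functions $\theta_i:\Re^{n_i}\to\Re$, matrices $A_i\in\Re^{l\times n_i}$, a vector $b\in\Re^l$, and $n=\sum_in_i$. We always assume that (1.1) has a solution. Its Lagrangian and augmented Lagrangian on $\Omega:=\Re^n_+\times\Re^l$ are

$$\mathcal L(x,\lambda):=\theta(x)-\lambda^T(Ax-b),\qquad \mathcal L_\beta(x,\lambda):=\mathcal L(x,\lambda)+\frac\beta2\|Ax-b\|^2 .$$

The Jacobian decomposition of the augmented Lagrangian method (ALM) minimizes $\mathcal L_\beta$ over all blocks in parallel. It can diverge [10], but large enough quadratic proximal terms make it converge [7, 11]. Li and Yuan [15] used the LQP terms of Auslender, Teboulle and Ben-Tiba [2] instead. These keep the iterates positive, so that the subproblems become unconstrained. Their main convergence theorem [15, Theorem 4.5] says that the iterates converge to a saddle point of $\mathcal L$ whenever

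$$\beta>0,\quad \mu\in(0,1),\quad\gamma\in(0,2),\quad r_i>\frac{(m-1)\beta}{1-\mu}\lambda_{\max}(A_i^TA_i)\quad(i=1,\dots,m).\tag{1.2}$$

Here $\mu$ is the LQP parameter, $\gamma$ relaxes the multiplier update, and the $r_i$ are proximal weights. Condition (1.2) is in force throughout this paper.

The usual tool for LQP methods is an inequality from [2] that compares one step with a stationary test point; see [1, 21], and [4] for rates in the two-block case. In [15] this inequality is combined with a variational inequality and a prediction-correction description of the iteration. The later analysis of a related method by Bai, Ma, Sun and Zhang [3] takes the same route. When the inequality is used to compare consecutive steps, it leaves error terms. To absorb them, the non-ergodic results of [15] assume that $\mu$ is small and that $A$ has full column rank. The rank assumption forces (1.1) to have only one feasible point.

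Our purpose is to give a simpler proof by comparing *two arbitrary steps*. The gradient of the logarithmic term involves numbers $s_j$ with $y_js_j=x_j^2$, where $x$ is the old point and $y$ the new one. For two such triples, the arithmetic-geometric mean inequality gives

$$(y_j-y_j')(s_j-s_j')\le(x_j-x_j')^2 .$$

With the monotonicity of $\partial\theta$, this shows that the iteration map is averaged. The proof of global convergence then needs no imported LQP lemma, no prediction-correction matrices, and no passage to the limit in a variational inequality. The long comparisons of consecutive steps in [15, Lemmas 5.2 and 7.8] shrink to one line each, and their extra assumptions disappear.

We are not aware of an earlier statement of this nonexpansiveness property of LQP steps. The other ideas are known. For quadratic proximal terms, the operator view of multiplier methods goes back to [19, 8], and the Jacobian coupling is absorbed into a proximal matrix in, for example, [9, Section 6.4]. Links between LQP-type terms and smoothing methods for complementarity problems appear in [20]. Our fixed-point arguments are those of Krasnosel'skii and Opial [14, 17], with errors treated as in [5, 16] and rates as in [12, 13, 7, 6]. We write all of them out. The only results used without proof are textbook facts of convex analysis.

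Section 2 contains the preliminaries, and Section 3 describes the exact method as a fixed-point iteration. Section 4 completes the proof of the main theorem. Rates are derived in Section 5, the inexact method is treated in Section 6, and Section 7 concludes.

## 2. Preliminaries

The index $i$ always refers to a block and the index $j$ to a single coordinate. We write $\|u\|_M^2:=u^TMu$. We use the sum rule $\partial(f+g)=\partial f+\partial g$, valid when $f$ is finite and convex and $g$ is proper and convex [18, Theorem 23.8].

### 2.1. The LQP Term

For positive vectors $x$ and $y$, the LQP term is

$$d(y,x):=\sum_j\Big[\frac12(y_j-x_j)^2+\mu\Big(x_j^2\log\frac{x_j}{y_j}+x_jy_j-x_j^2\Big)\Big],$$

and $d(y,x):=+\infty$ if $y$ is not positive. Up to terms independent of $y$, it equals

$$\frac12\|y-x\|^2+\mu x^Ty+\mu\sum_jh_{x_j}(y_j),\tag{2.1}$$

where, for $c>0$, we set $h_c(t):=-c^2\log t$ if $t>0$ and $h_c(t):=+\infty$ otherwise. Let $h_0$ be $0$ on $[0,\infty)$ and $+\infty$ elsewhere. Then (2.1) is a closed, proper, strongly convex function of $y$ for every $x\ge0$.

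Call a triple of vectors $(x,y,s)$ *admissible* if

$$x,y,s\ge0\qquad\text{and}\qquad y_js_j=x_j^2\quad\text{for all }j.$$

For all $c,t\ge0$ we have $\partial h_c(t)=\{-s\mid s\ge0,\ ts=c^2\}$. Hence the subgradients of (2.1) at $y$ are exactly the vectors

$$(1-\mu)(y-x)+\mu(y-s)\qquad\text{with }(x,y,s)\text{ admissible}.\tag{2.2}$$

**Lemma 2.1.** *If $(x,y,s)$ and $(x',y',s')$ are admissible, then $(y_j-y_j')(s_j-s_j')\le(x_j-x_j')^2$ for all $j$.*

**Proof.** The left side is $x_j^2+x_j'^2-(y_js_j'+y_j's_j)$, and $y_js_j'+y_j's_j\ge2\sqrt{y_js_jy_j's_j'}=2x_jx_j'$. ∎

The special case $x'=y'=s'$ is a rearrangement of the classical LQP inequality of [2].

### 2.2. Optimality Conditions for (1.1)

Let $\Omega^*$ be the set of saddle points of $\mathcal L$ on $\Omega$. This is the solution set of the variational inequality used in [15]. A point $(x,\lambda)\in\Omega$ belongs to $\Omega^*$ if and only if

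$$Ax=b\qquad\text{and}\qquad A^T\lambda+z\in\partial\theta(x)\ \text{ for some }z\ge0\text{ with }z^Tx=0.\tag{2.3}$$

Since $\theta$ is finite and the constraints are linear, the sum rule and Farkas' lemma provide such $\lambda$ and $z$ for every solution $x$ of (1.1). Thus $\Omega^*\neq\emptyset$.

### 2.3. Notation

Put $R:=\operatorname{diag}(r_1I_{n_1},\dots,r_mI_{n_m})$ and $E:=A^TA-\operatorname{diag}(A_1^TA_1,\dots,A_m^TA_m)$, and define

$$Q:=(1-\mu)R-\beta E,\qquad H:=\operatorname{diag}\Big(Q+2\mu R,\ \frac1{\gamma\beta}I_l\Big),\qquad S:=\operatorname{diag}\Big(Q,\ \frac{2-\gamma}{\gamma^2\beta}I_l\Big).$$

The matrix $H$ is the same as in [15]. By the Cauchy-Schwarz inequality, $x^TEx\le(m-1)\sum_i\|A_ix_i\|^2$. So (1.2) gives $Q\succ0$, and therefore $H\succ0$ and $S\succ0$. Fix $c_0>0$ with $H\preceq c_0S$.

## 3. The Exact Version as a Fixed-point Iteration

For $w=(x,\lambda)\in\Omega$, define $Tw:=\big(y,\ \lambda-\gamma\beta(Ay-b)\big)$, where

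$$y_i:=\operatorname*{argmin}_{\xi\in\Re^{n_i}}\big\{\mathcal L_\beta(x_1,\dots,x_{i-1},\xi,x_{i+1},\dots,x_m,\lambda)+r_id(\xi,x_i)\big\},\quad i=1,\dots,m.\tag{3.1}$$

Here $d$ is read as (2.1), so $x$ may have zero entries. Each objective is closed, proper and strongly convex. Hence $T:\Omega\to\Omega$ is well defined, and $y>0$ whenever $x>0$. The method of Li and Yuan, without its stopping test, is the following.

**Algorithm 1.** *Choose $w^0\in\Re^n_{++}\times\Re^l$ and set $w^{k+1}:=Tw^k$ for $k\ge0$.*

The linear and penalty terms of $\mathcal L_\beta$ in the $i$-th subproblem have as their gradient at $y_i$ the $i$-th block of $-A^T[\lambda-\beta(Ay-b)]-\beta E(y-x)$. By (2.2) and the sum rule, $y$ therefore solves (3.1) if and only if there is an $s$ such that $(x,y,s)$ is admissible and

$$A^T[\lambda-\beta(Ay-b)]-v\in\partial\theta(y),\qquad\text{where}\quad v:=Q(y-x)+\mu R(y-s).\tag{3.2}$$

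**Lemma 3.1.** *The set of fixed points of $T$ is $\Omega^*$.*

**Proof.** The equation $Tw=w$ means that $Ax=b$ and that (3.2) holds for some admissible $(x,x,s)$. Admissibility says that $s_j=x_j$ if $x_j>0$, and $s_j\ge0$ if $x_j=0$. So $z:=-v=\mu R(s-x)$ ranges over exactly the vectors $z\ge0$ with $z^Tx=0$. This is (2.3). ∎

## 4. Convergence

The next lemma contains all the algebra we need. A prefix $\Delta$ denotes an unprimed quantity minus its primed counterpart.

**Lemma 4.1.** *Let $(x,y,s)$ and $(x',y',s')$ be admissible, and let $v$ and $v'$ be given by the formula in (3.2). For any $\eta,e\in\Re^l$, put $u:=(\Delta x,\eta)$ and $u^+:=(\Delta y,\eta-\gamma\beta e)$. Then*

$$2(\eta-\beta e)^Te-2\Delta y^T\Delta v\le\|u\|_H^2-\|u^+\|_H^2-\|u-u^+\|_S^2.\tag{4.1}$$

**Proof.** Add the three relations

$$\begin{aligned}
-2\Delta y^TQ(\Delta y-\Delta x)&=\|\Delta x\|_Q^2-\|\Delta y\|_Q^2-\|\Delta x-\Delta y\|_Q^2,\\
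-2\mu\,\Delta y^TR(\Delta y-\Delta s)&\le2\mu\|\Delta x\|_R^2-2\mu\|\Delta y\|_R^2,\\
2(\eta-\beta e)^Te&=\frac1{\gamma\beta}\big(\|\eta\|^2-\|\eta-\gamma\beta e\|^2\big)-(2-\gamma)\beta\|e\|^2.
\end{aligned}$$

The first and third are expansions of squares. The second follows from Lemma 2.1 because $R$ is diagonal with positive diagonal entries. ∎

**Theorem 4.2.** *For all $w,w'\in\Omega$,*

$$\|Tw-Tw'\|_H^2\le\|w-w'\|_H^2-\|(w-Tw)-(w'-Tw')\|_S^2.\tag{4.2}$$

**Proof.** Write (3.2) for $w$ and for $w'$. The monotonicity of $\partial\theta$ gives

$$0\le(\Delta\lambda-\beta A\Delta y)^TA\Delta y-\Delta y^T\Delta v .$$

Apply Lemma 4.1 with $\eta=\Delta\lambda$ and $e=A\Delta y$, so that $u=w-w'$ and $u^+=Tw-Tw'$. ∎

Since $S\succeq H/c_0$, inequality (4.2) shows that $T$ is averaged in the $H$-norm. In particular, $T$ is nonexpansive and continuous. We can now prove the main theorem.

**Theorem 4.3.** *If (1.1) has a solution and (1.2) holds, then the sequence generated by Algorithm 1 converges to a point of $\Omega^*$.*

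**Proof.** By Lemma 3.1 and (4.2),

$$\|Tw-w^*\|_H^2\le\|w-w^*\|_H^2-\|w-Tw\|_S^2\qquad\forall\,w\in\Omega,\ w^*\in\Omega^*.\tag{4.3}$$

Hence $\{w^k\}$ is bounded and $w^k-Tw^k\to0$. Let $w^\infty\in\Omega$ be a cluster point. By continuity $Tw^\infty=w^\infty$, so $w^\infty\in\Omega^*$. By (4.3), the sequence $\|w^k-w^\infty\|_H$ is nonincreasing. A subsequence tends to zero, and thus so does the whole sequence. ∎

## 5. Convergence Rate

### 5.1. An $O(1/t)$ Rate in the Ergodic Sense

For $w=(x,\lambda)\in\Omega$ and $y$ as in (3.1), put $\tilde\lambda:=\lambda-\beta(Ay-b)$ and $\tilde w:=(y,\tilde\lambda)$. We write $\tilde w^k$ for the point obtained in this way from $w^k$. Accuracy is measured by the gap

$$\mathcal G\big((x,\lambda),(x',\lambda')\big):=\mathcal L(x,\lambda')-\mathcal L(x',\lambda),$$

which is convex in its first argument. In the notation of [15], $\mathcal G(w,w')=\theta(x)-\theta(x')+(w-w')^TF(w')$ with $F(w')=(-A^T\lambda',Ax'-b)$. The following result is [15, Theorems 4.3 and 5.1].

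**Theorem 5.1.** *For all $w,w'\in\Omega$,*

$$2\mathcal G(\tilde w,w')\le\|w-w'\|_H^2-\|Tw-w'\|_H^2-\|w-Tw\|_S^2.\tag{5.1}$$

*Consequently, for Algorithm 1 the average $\tilde w_t:=\frac1{t+1}\sum_{k=0}^t\tilde w^k\in\Omega$ satisfies*

$$\mathcal G(\tilde w_t,w')\le\frac{\|w^0-w'\|_H^2}{2(t+1)}\qquad\forall\,w'\in\Omega,\ t\ge0.$$

**Proof.** Put $e:=Ay-b$. By (3.2), $\theta(y)-\theta(x')\le(y-x')^T(A^T\tilde\lambda-v)$, which rearranges to

$$\mathcal G(\tilde w,w')\le(\lambda-\lambda'-\beta e)^Te-(y-x')^Tv .$$

Apply Lemma 4.1 with $\eta=\lambda-\lambda'$ and second triple $(x',x',x')$, for which $v'=0$. This gives (5.1). Now sum (5.1) over $w=w^0,\dots,w^t$ and use the convexity of $\mathcal G(\cdot,w')$. ∎

### 5.2. $O(1/t)$ and $o(1/t)$ Rates in the Non-ergodic Sense

**Theorem 5.2.** *For Algorithm 1, the step length $\|w^{t+1}-w^t\|_H$ is nonincreasing in $t$. Moreover, for every $w^*\in\Omega^*$,*

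$$\|w^{t+1}-w^t\|_H^2\le\frac{c_0}{t+1}\|w^0-w^*\|_H^2\qquad\text{and}\qquad\|w^{t+1}-w^t\|_H^2=o(1/t).$$

**Proof.** Put $D_k:=\|w^{k+1}-w^k\|_H$. By nonexpansiveness, $D_k=\|Tw^k-Tw^{k-1}\|_H\le D_{k-1}$. Summing (4.3) gives $\sum_kD_k^2\le c_0\|w^0-w^*\|_H^2$. The two rates follow from $(t+1)D_t^2\le\sum_kD_k^2$ and $\frac t2D_t^2\le\sum_{k\ge t/2}D_k^2\to0$. ∎

**Remark 5.3.** Theorems 5.3 and 5.4 of [15] measure the step with the matrix $H+\operatorname{diag}(2\mu R,0)$, which lies between $H$ and $2H$. They therefore follow from Theorem 5.2, with constant $2c_0$. We have used no rank condition and no parameter condition beyond (1.2). In particular, the rates apply to the allocation problem in [15, Section 8], whose matrix $A=(I,\dots,I)$ does not have full column rank.

### 5.3. Linear Convergence

The additional hypotheses of [15, Theorem 5.9] can be stated as follows.

**Assumption A.** The matrix $A$ has full row rank, and $x^*>0$ for every $(x^*,\lambda^*)\in\Omega^*$. There are $\sigma,L>0$ such that

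$$(x-x')^T(g-g')\ge\sigma\|x-x'\|^2\qquad\text{and}\qquad\|g-g'\|\le L\|x-x'\|$$

for all $x,x'\ge0$, $g\in\partial\theta(x)$ and $g'\in\partial\theta(x')$.

**Theorem 5.4.** *Let Assumption A hold, and let $\{w^k\}\subset\Re^n_{++}\times\Re^l$ be any sequence converging to a point of $\Omega^*$. Then there is $\delta>0$ such that*

$$\|Tw^k-w^*\|_H^2\le\frac1{1+\delta}\|w^k-w^*\|_H^2\qquad\forall\,k\ge0,\ w^*\in\Omega^*.\tag{5.2}$$

*In particular, Algorithm 1 converges linearly.*

As in [15], the constant $\delta$ may depend on the sequence.

**Proof.** Use the notation of (3.2) at $w=w^k$. Put $e:=Ay-b$ and $\varepsilon:=\|w-Tw\|_S$. All implied constants below are independent of $k$ and $w^*$.

Since $T$ is continuous, $x$ and $y$ have the same positive limit as $k\to\infty$, so the ratios $x_j/y_j$ are bounded. From $y_j-s_j=(1+x_j/y_j)(y_j-x_j)$ and the definition of $T$, we get $\|v\|+\|e\|=O(\varepsilon)$.

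Put $\xi:=y-x^*$ and $\eta:=\tilde\lambda-\lambda^*$, so that $A\xi=e$. Since $x^*>0$, condition (2.3) gives $A^T\lambda^*\in\partial\theta(x^*)$. By (3.2) and Assumption A,

$$\|A^T\eta-v\|\le L\|\xi\|,\qquad\sigma\|\xi\|^2\le e^T\eta-\xi^Tv .$$

As $A^T$ is injective, the first inequality gives $\|\eta\|=O(\|\xi\|+\varepsilon)$. The second then gives $\|\xi\|^2=O(\varepsilon\|\xi\|+\varepsilon^2)$. Hence $\xi$ and $\eta$ are $O(\varepsilon)$, and so is $Tw-w^*=(\xi,\ \eta+(1-\gamma)\beta e)$. Thus $\delta\|Tw-w^*\|_H^2\le\varepsilon^2$ for some $\delta>0$, and (4.3) yields (5.2). ∎

## 6. The Inexact Version and Its Convergence

The inexact method of [15] is as follows.

**Algorithm 2.** *Choose $w^0\in\Re^n_{++}\times\Re^l$ and numbers $\nu_k\ge0$ with $\sum_k\nu_k<\infty$. Given $w^k$, let $y^k$ denote the solution of (3.1). Find $x^{k+1}>0$ with $\|x_i^{k+1}-y_i^k\|\le\nu_k$ for every $i$, and set $\lambda^{k+1}:=\lambda^k-\gamma\beta(Ax^{k+1}-b)$.*

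We have $w^{k+1}-Tw^k=\big(x^{k+1}-y^k,\ -\gamma\beta A(x^{k+1}-y^k)\big)$. So there is a constant $\rho>0$ with

$$\|w^{k+1}-Tw^k\|_H\le\rho\nu_k\qquad\forall\,k\ge0.\tag{6.1}$$

Algorithm 2 is thus an iteration of the same map $T$ with summable errors.

**Theorem 6.1.** *Let $\{w^k\}$ be generated by Algorithm 2. Fix $w^*\in\Omega^*$ and put $C:=\|w^0-w^*\|_H+\rho\sum_k\nu_k$.*

*(i) The sequence $\{w^k\}$ converges to a point of $\Omega^*$.*

*(ii) For all $w'\in\Omega$ and $t\ge0$, the average $\tilde w_t:=\frac1{t+1}\sum_{k=0}^t\tilde w^k$ satisfies*

$$\mathcal G(\tilde w_t,w')\le\frac1{t+1}\Big(\frac12\|w^0-w'\|_H^2+\rho\sum_{k=0}^t\nu_k\|w^{k+1}-w'\|_H\Big).$$

*(iii) If $V:=\sum_k(k+1)\nu_k<\infty$, then*

$$\|w^{t+1}-w^t\|_H^2\le\frac{2c_0\|w^0-w^*\|_H^2+(4c_0+8)C\rho V}{t+1}\qquad\text{and}\qquad\|w^{t+1}-w^t\|_H^2=o(1/t).$$

*(iv) Under Assumption A, (5.2) holds for some $\delta>0$. Whenever $\rho\nu_k\le\frac{\delta}{2\sqrt{(1+\delta)(2+\delta)}}\|w^k-w^*\|_H$, we then have*

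$$\|w^{k+1}-w^*\|_H^2\le\frac{4+3\delta}{4(1+\delta)}\|w^k-w^*\|_H^2.$$

**Proof.** Put $\tau_k:=\rho\sum_{q\ge k}\nu_q$ and $a_k:=\|w^k-Tw^k\|_H$. By (6.1) and the convexity of $\|\cdot\|_H^2$,

$$\|w^{k+1}-w'\|_H^2\le\|Tw^k-w'\|_H^2+2\rho\nu_k\|w^{k+1}-w'\|_H\qquad\forall\,w'\in\Omega.\tag{6.2}$$

(i) By (4.3) and (6.1), every $\bar w\in\Omega^*$ satisfies

$$\|w^t-\bar w\|_H\le\|w^k-\bar w\|_H+\tau_k\qquad(t\ge k).\tag{6.3}$$

In particular, $\|w^t-w^*\|_H\le C$ for all $t$. Combining (4.3) with (6.2) and summing over $k$ gives

$$\sum_ka_k^2\le c_0\big(\|w^0-w^*\|_H^2+2C\tau_0\big).\tag{6.4}$$

Thus $a_k\to0$, and any cluster point $w^\infty$ of the bounded sequence $\{w^k\}$ is a fixed point of $T$. For $\bar w=w^\infty$, the right side of (6.3) tends to zero along a subsequence. Hence $w^t\to w^\infty$.

(ii) Combine (5.1) at $w=w^k$ with (6.2), sum over $k=0,\dots,t$, and use the convexity of $\mathcal G(\cdot,w')$.

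(iii) Put $D_k:=\|w^{k+1}-w^k\|_H$. By (6.1) and nonexpansiveness,

$$D_k\le a_k+\rho\nu_k,\qquad D_{k+1}\le D_k+\rho(\nu_k+\nu_{k+1}).$$

Hence $D_t\le a_k+2\tau_k$ for $k\le t$, so that $D_t^2\le p_k:=2a_k^2+8\tau_k^2$. We have $\tau_k\le C$ and $\tau_0\le\sum_k\tau_k=\rho V$. By (6.4), $\sum_kp_k$ is therefore at most the numerator in (iii). Finally, $(t+1)D_t^2\le\sum_kp_k$ and $\frac t2D_t^2\le\sum_{k\ge t/2}p_k\to0$.

(iv) By (i), Theorem 5.4 applies. As in [15], Young's inequality and (6.1) give

$$\|w^{k+1}-w^*\|_H^2\le\Big(1+\frac\delta2\Big)\|Tw^k-w^*\|_H^2+\Big(1+\frac2\delta\Big)\rho^2\nu_k^2\le\Big(\frac{2+\delta}{2(1+\delta)}+\frac{\delta}{4(1+\delta)}\Big)\|w^k-w^*\|_H^2,$$

which is the stated bound. ∎

**Remark 6.2.** Parts (i), (ii) and (iv) are Theorems 7.6, 7.7 and 7.11–7.12 of [15]. Since $\sum_{k\ge1}k(\nu_{k-1}+\nu_k)=\sum_{k\ge0}(2k+1)\nu_k\ge V$, part (iii) gives their Theorems 7.9 and 7.10. It does so with different constants, and without the full column rank assumption or the extra restriction on $\mu$.

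## 7. Conclusions

Under condition (1.2), the ALM with full Jacobian decomposition and LQP regularization iterates an averaged map whose fixed points are the saddle points of (1.1). Its global convergence follows from this fact by the classical fixed-point argument. The estimate behind it, Lemma 4.1, also leads to the convergence rates and the inexact results of Li and Yuan, and it removes two assumptions from their non-ergodic analysis.
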